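# On Second-Order Optimality Conditions under an Error Bound: One Multiplier Suffices outside a Codimension-Two Set of Linear Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Mangasarian–Fromovitz constraint qualification (MFCQ) does not guarantee a second-order necessary condition with a single Lagrange multiplier. We determine how large the set of failures can be. Fix a $\mathcal C^2$ nonlinear program in $\mathbb R^n$ and subtract a linear term $v'x$ from its objective. For all $v$ outside a set of Hausdorff codimension at least two, every local minimizer at which MFCQ, or just a local error bound, holds satisfies the strong second-order condition for some multiplier. Outside a set of codimension at least $k+1$, every such minimizer has a multiplier whose Lagrangian Hessian has fewer than $k$ negative eigenvalues on the span of the critical cone. These codimensions are sharp for $1\le k\le n-2$, and they persist for $\mathcal C^2$ parametric families. The proof rests on a pointwise estimate that extends the single-multiplier theorems of Andreani, Behling, Haeser and Silva.

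**Keywords:** Nonlinear optimization, Second-order optimality conditions, Error bounds, Morse index, Rectifiable sets.

**AMS Classification:** 90C46, 90C30, 90C31

## 1 Introduction

At a local minimizer satisfying MFCQ, each critical direction has a multiplier for which the Lagrangian has nonnegative curvature in that direction [10]. An algorithm usually carries only one multiplier, so one would like the same multiplier to serve for all directions. This is the strong second-order condition (SSOC) when the directions range over the critical cone, and the weak one (WSOC) when they range over its lineality space. Examples of Arutyunov [6] and Anitescu [5] show that both can fail under MFCQ.

The known remedies add hypotheses at the minimizer. Baccari and Trad [8] assume that the active gradients have rank deficiency at most one. Andreani, Behling, Haeser and Silva [2, Theorems 4.1 and 4.2] consider the equalities together with the inequalities that can carry a positive multiplier. They assume MFCQ and a curve condition, $\mathcal C^2$-KTCQ, for every equality system obtained from these constraints by deleting one. They obtain WSOC for some multiplier, and SSOC if generalized strict complementarity (GSCS) also holds.

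It was conjectured in [4] that MFCQ gives WSOC whenever the rank of the active gradients grows by at most one near the minimizer. After partial results such as [9], Mascarenhas [18] proved this. Andreani, Haeser, da Rosa and Silveira [3] recently replaced MFCQ in that theorem by a constant rank condition called C-CRSC. Further pointwise conditions appear in [14, 21].

A second line of work perturbs the problem. Spingarn and Rockafellar [22] show that, for sufficiently smooth data, regularity and second-order sufficiency hold at local minimizers for almost all perturbations of the objective and of the right-hand sides. Jongen, Jonker and Twilt [16] classify generic one-parameter families. Both results perturb the constraints, and so remove any degeneracy that is built into the model. For semi-algebraic problems, Drusvyatskiy, Ioffe and Lewis [12] obtain second-order growth for almost every linear perturbation of the objective alone. Almost-everywhere statements say nothing about the exceptional null set, which a one-parameter family of problems may be forced to cross.

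Our aim is to find what remains of the theorems of [2] when the curve condition and GSCS are both dropped. The data are only of class $\mathcal C^2$, and the constraints are never assumed generic. For local minimizers at which a local error bound holds, we prove the following.

- SSOC holds for some multiplier unless the linear perturbation of the objective lies in a set of **codimension at least two**. Having $k$ or more negative eigenvalues on the span of the critical cone, for every multiplier, is confined to codimension at least $k+1$ (Theorem 4.1). This is sharp for $1\le k\le n-2$, even for quadratic data satisfying MFCQ.
- Given any $\mathcal C^2$ one-parameter family of problems, almost every linear perturbation of the objective yields SSOC with a single multiplier at **all parameter values simultaneously** (Corollary 4.1). With two parameters this is false.
- With no perturbation, the number of negative eigenvalues of a suitable multiplier is bounded in terms of how far Abadie's condition is from holding (Theorem 3.1). This contains [2, Theorems 4.1 and 4.2]. The underlying lemma also recovers the rank-plus-one theorems of [3, 18].

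For constraints that include $m$ equalities, we also show that MFCQ alone gives SSOC for every $\mathcal C^2$ objective at all local minimizers outside a fixed set of dimension at most $n-m-3$ (Corollary 4.2).

Section 2 fixes the notation. Section 3 contains the pointwise estimates. Section 4 proves the codimension theorem and its sharpness, and Section 5 concludes.

## 2 Basic definitions

Consider
$$
\begin{aligned}
\min\ & f_0(x),\\
\text{s.t. } & f_i(x)=0,\quad i\in\mathcal I=\{1,\dots,m\},\\
& f_j(x)\le 0,\quad j=m+1,\dots,m+p,
\end{aligned}\tag{1}
$$
where all functions are of class $\mathcal C^2$ on $\mathbb R^n$. Let $X$ be the feasible set. For $x^*\in X$, let $\mathcal A$ index the active inequalities, and put $g_\ell=\nabla f_\ell(x^*)$ and $H_\ell=\nabla^2f_\ell(x^*)$. A prime denotes transposition, and $a_+=\max\{a,0\}$.

The set $\Lambda$ of multipliers consists of the $\lambda\in\mathbb R^{m+p}$ that vanish outside $\mathcal I\cup\mathcal A$, are nonnegative on $\mathcal A$, and satisfy $g_0+\sum_\ell\lambda_\ell g_\ell=0$. We write
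$$q_\lambda(d)=d'\Big(H_0+\sum_\ell\lambda_\ell H_\ell\Big)d .$$

**Definition 2.1.** *Suppose that $\Lambda\ne\emptyset$. The critical cone and the weak critical cone are*
$$
\mathrm T=\{d\mid g_0'd\le0;\ g_i'd=0,\ i\in\mathcal I;\ g_j'd\le0,\ j\in\mathcal A\},\qquad
\tau=\{d\mid g_\ell'd=0,\ \ell\in\mathcal I\cup\mathcal A\}.
$$
*A multiplier $\lambda$ satisfies SSOC if $q_\lambda\ge0$ on $\mathrm T$, and WSOC if $q_\lambda\ge 0$ on $\tau$.*

Let $\mathcal A^+$ be the set of $j\in\mathcal A$ with $\lambda_j>0$ for some $\lambda\in\Lambda$. Put
$$\mathcal A^0=\mathcal A\setminus\mathcal A^+,\qquad E=\mathcal I\cup\mathcal A^+,\qquad V=\{d\mid g_\ell'd=0,\ \ell\in E\}.$$
Every multiplier vanishes outside $E$. By [2, equation (2) and Corollary 3.2], we have $\mathrm T=\{d\in V\mid g_j'd\le0,\ j\in\mathcal A^0\}$, and some element of $\mathrm T$ satisfies all these inequalities strictly. Hence
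$$\tau\subset \mathrm T\subset V=\operatorname{span}\mathrm T.$$
GSCS means that $\mathcal A^0$ has at most one element. In that case $V=\mathrm T\cup(-\mathrm T)$.

For a quadratic form $q$ and a subspace $U$, let $\operatorname{ind}(q;U)$ be the number of negative eigenvalues of $q|_U$. This is the largest dimension of a subspace of $U$ on which $q$ is negative definite. Therefore
$$\operatorname{ind}(q;\tilde U)\le\operatorname{ind}(q;U)+\dim \tilde U-\dim U\qquad\text{if }U\subset\tilde U.\tag{2}$$
WSOC says that $\operatorname{ind}(q_\lambda;\tau)=0$, and $\operatorname{ind}(q_\lambda;V)=0$ implies SSOC.

**Definition 2.2.** *A local error bound holds at $x^*$ if, for some $\kappa>0$ and all $x$ near $x^*$,*
$$\operatorname{dist}(x,X)\le\kappa\Big(\sum_{i\in\mathcal I}|f_i(x)|+\sum_{j>m}f_j(x)_+\Big).$$
*The basic second-order condition (BSOC) holds at $x^*$ if $\Lambda\neq\emptyset$ and*
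$$0\le\sup_{\lambda\in\Lambda}q_\lambda(d)<\infty\qquad\text{for all }d\in\mathrm T.$$

MFCQ implies a local error bound [20]. Our proofs use minimality and the error bound only through the next fact. It is known (see [10] under MFCQ and [19] in general), and we include a proof for completeness.

**Lemma 2.1.** *BSOC holds at every local minimizer at which a local error bound holds.*

*Proof.* Fix $d\in\mathrm T$. The problem $\max_{\lambda\in\Lambda}q_\lambda(d)$ is the dual of the linear program
$$
\min_w\ g_0'w+d'H_0d\quad\text{s.t.}\quad g_i'w+d'H_id=0,\ i\in\mathcal I;\qquad g_j'w+d'H_jd\le0,\ j\in\mathcal A.\tag{3}
$$
It is enough to show that (3) is feasible and has nonnegative value.

As $t\downarrow0$, the point $x^*+td$ violates the constraints by $O(t^2)$. Thus there are $x(t)\in X$ with $x(t)=x^*+td+O(t^2)$. For $w(t)=2(x(t)-x^*)/t^2$, Taylor's formula gives
$$2f_\ell(x(t))/t^2=g_\ell'w(t)+d'H_\ell d+o(1),\qquad \ell\in\mathcal I\cup\mathcal A.$$
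So the system in (3) is solvable after arbitrarily small changes of its constant terms. The constant terms that make it solvable form a polyhedral cone, which is closed. Hence (3) is feasible.

If $w$ is feasible for (3), then $x^*+td+\frac12t^2w$ violates the constraints by $o(t^2)$, so it lies within $o(t^2)$ of $X$. Minimality gives
$$0\le t\,g_0'd+\tfrac12t^2(g_0'w+d'H_0d)+o(t^2).$$
Since $g_0'd\le0$, the objective of (3) is nonnegative at $w$. □

BSOC also holds at local minimizers satisfying C-CRSC. Indeed, by [3, Lemma 3.5 and Corollary 3.9], such a problem has a locally equivalent description that satisfies MFCQ, has the same critical cone, and has the same forms $q_\lambda$ on that cone.

The polyhedron $\Lambda$ is the sum of a polytope $\Lambda_0\subset\Lambda$ and a cone. An affine function that is bounded above on $\Lambda$ attains its maximum on $\Lambda_0$. Hence BSOC implies
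$$\max_{\lambda\in\Lambda_0}q_\lambda(d)\ge0\qquad\text{for all }d\in\mathrm T\cup(-\mathrm T).\tag{4}$$

## 3 Abadie-type Conditions

For $x\in S$, the tangent cone $\operatorname{Tan}(S,x)$ consists of the limits of $(x^\nu-x)/t_\nu$ with $x^\nu\in S$ and $t_\nu\downarrow0$. For $J\subset\mathcal I\cup\mathcal A$, put
$$C_J=\operatorname{Tan}\big(\{x\mid f_\ell(x)=0,\ \ell\in J\},\,x^*\big).$$
Abadie's condition for this equality system states that $C_J=\{d\mid g_\ell'd=0,\ \ell\in J\}$. We measure its failure by an integer.

**Definition 3.1.** *The defect $\operatorname{def}(C;U)$ of a cone $C\ni 0$ in a subspace $U$ is the largest dimension of a subspace $W\subset U$ with $W\cap C=\{0\}$.*

The defect is zero if $C\supset U$, and at most one if $C$ contains a hyperplane of $U$. We will use two properties:
$$q\ge0\text{ on }C\cap U\ \Longrightarrow\ \operatorname{ind}(q;U)\le\operatorname{def}(C;U),\tag{5}$$
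$$C\subset\tau\subset U\ \Longrightarrow\ \operatorname{def}(C;U)=\operatorname{def}(C;\tau)+\dim U-\dim\tau.\tag{6}$$
The first is immediate. For "$\ge$" in (6), add a complement of $\tau$ in $U$ to a subspace of $\tau$ that meets $C$ only at $0$. For "$\le$", intersect such a subspace of $U$ with $\tau$.

We need two lemmas on quadratic forms. The first says that the index cannot be a positive constant on a family satisfying (4). Arguments of this kind go back to Hestenes and McShane [15] and are part of Agrachev's theory [1], and we do not claim the lemma as new.

**Lemma 3.1.** *Let $\mathcal Q$ be a nonempty compact convex set of quadratic forms on a Euclidean space $U$, with $\max_{q\in\mathcal Q}q(d)\ge0$ for all $d\in U$. Let $a\ge1$. If every $q\in\mathcal Q$ has index at most $a$, then some $q\in\mathcal Q$ has index at most $a-1$.*

*Proof.* Suppose that every form in $\mathcal Q$ has index exactly $a$. Let $\sigma_a(q)$ be the $a$-th smallest eigenvalue of $q$. Let $\bar q$ maximize $\sigma_a$ over $\mathcal Q$, and put $\sigma=\sigma_a(\bar q)<0$. Take a unit eigenvector $d$ of $\bar q$ for $\sigma$. Let $Y$ be the span of the eigenvectors of $\bar q$ with nonnegative eigenvalues, so that $\dim Y=\dim U-a$.

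Choose $q\in\mathcal Q$ with $q(d)\ge0$. Put $\Delta=q-\bar q$ and let $M$ be its operator norm. Then $\Delta(d)\ge|\sigma|$. For $0<t<1$, $\alpha\in\mathbb R$ and $y\in Y$,
$$
(\bar q+t\Delta)(\alpha d+y)-\sigma\|\alpha d+y\|^2\ \ge\ t|\sigma|\alpha^2-2tM|\alpha|\|y\|+(|\sigma|-tM)\|y\|^2 .
$$
For small $t$ we have $|\sigma|(|\sigma|-tM)>tM^2$, so the right-hand side is positive unless $(\alpha,y)=0$. The subspace $\mathbb Rd\oplus Y$ has dimension $\dim U-a+1$. The Courant–Fischer theorem therefore gives $\sigma_a(\bar q+t\Delta)>\sigma$. This contradicts the choice of $\bar q$, because $\bar q+t\Delta\in\mathcal Q$. □

Yuan's Lemma [23] states that if the maximum of two quadratic forms is nonnegative on a subspace, then some convex combination of them is positive semidefinite there. The following extension is stated by Karow [17]. As that reference is a short abstract, we give a proof.

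**Lemma 3.2.** *Let $A$ and $B$ be real symmetric matrices. If $A_t=(1-t)A+tB$ has at least $k\ge 1$ negative eigenvalues for every $t\in[0,1]$, then $A$ and $B$ are negative definite on a common subspace of dimension $k$.*

*Proof.* By compactness of $[0,1]$, the hypothesis survives the addition of small positive definite matrices to $A$ and $B$. The conclusion for the new pair implies it for the original one. We may thus assume that $A$ is invertible and that $A^{-1}B$ has simple eigenvalues, since this excludes only a proper algebraic set of pairs.

If $Bz=\zeta Az$ and $B\tilde z=\tilde\zeta A\tilde z$ with $\zeta\ne\tilde\zeta$, then $\tilde z'Az=\tilde z'Bz=0$. So the space splits into real eigenlines and planes belonging to pairs of nonreal eigenvalues. These blocks are mutually orthogonal for both forms.

Consider a plane, with eigenvector $z=x+\mathrm i y$ and nonreal eigenvalue $\zeta$. Taking $\tilde z=\bar z$ gives $x'A_tx+y'A_ty=0$. The form $A_t$ does not vanish on the plane, since otherwise $0=A_tz=(1-t+t\zeta)Az$. Hence every $A_t$ is indefinite on the plane. By Yuan's Lemma, the plane contains a vector on which both $A$ and $B$ are negative.

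For an eigenline $\mathbb Re_i$, put $\varphi_i(t)=e_i'A_te_i$. Let $c$ be the number of planes plus the number of lines with $\varphi_i<0$ on all of $[0,1]$. For each remaining line, the subset of $[0,1]$ where $\varphi_i<0$ is empty or has one of the forms $[0,a_i)$ and $(b_i,1]$.

Form a bipartite graph by joining a line of type $[0,a_i)$ to a line of type $(b_j,1]$ when $b_j<a_i$. For such an edge the two intervals cover $[0,1]$. Yuan's Lemma then gives a common negative vector in $\operatorname{span}\{e_i,e_j\}$.

Let $\tilde c$ be the size of a maximum matching. By König's theorem the graph has a vertex cover of size $\tilde c$. The vertices outside the cover satisfy $a_i\le b_j$, so some $t\in[0,1]$ lies in none of their intervals. Counting the negative eigenvalues of this $A_t$ gives $k\le c+\tilde c$.

The $c$ blocks and the $\tilde c$ matched pairs supply $c+\tilde c$ common negative vectors. They are mutually orthogonal for both forms, so both forms are negative definite on their span. □

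The next lemma is the source of all our results.

**Lemma 3.3.** *Assume BSOC at $x^*$. Let $C\ni0$ be a cone and let $U\subset\mathrm T\cup(-\mathrm T)$ be a subspace.*

1. *If all the forms $q_\lambda$, $\lambda\in\Lambda$, agree on $C$, then some multiplier satisfies $\operatorname{ind}(q_\lambda;U)\le(\operatorname{def}(C;U)-1)_+$.*
2. *If they agree on $C$ and $C\subset\tau$, then some multiplier satisfies $\operatorname{ind}(q_\lambda;V)\le(\operatorname{def}(C;V)-1)_+$.*
3. *If $q_\lambda|_C$ depends on $\lambda\in\Lambda$ only through one real linear function $\pi(\lambda)$, then some multiplier satisfies $\operatorname{ind}(q_\lambda;U)\le\operatorname{def}(C;U)$.*

*Proof.* 1. By (4), the common value of the forms is nonnegative on $C\cap U$. By (5), each of them has index at most $a=\operatorname{def}(C;U)$ on $U$. If $a=0$, we are done. Otherwise apply Lemma 3.1 to $\{q_\lambda|_U\mid\lambda\in\Lambda_0\}$.

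2\. If $V=\tau$, use part 1 with $U=\tau$. Otherwise choose $h\in\mathrm T\setminus\tau$ and take $U=\tau+\mathbb Rh$. This subspace lies in $\mathrm T\cup(-\mathrm T)$, and $\operatorname{def}(C;U)\ge1$ by (6). For the multiplier given by part 1, (2) and (6) yield
$$\operatorname{ind}(q_\lambda;V)\le\operatorname{def}(C;U)-1+\dim V-\dim U=\operatorname{def}(C;V)-1.$$

3\. Let $\lambda^0$ and $\lambda^1$ minimize and maximize $\pi$ on $\Lambda_0$. For every $\lambda\in\Lambda_0$, the form $q_\lambda$ agrees on $C$ with a convex combination of $q_{\lambda^0}$ and $q_{\lambda^1}$. By (4), $\max\{q_{\lambda^0},q_{\lambda^1}\}\ge0$ on $C\cap U$. A subspace of $U$ on which both forms are negative definite thus has dimension at most $\operatorname{def}(C;U)$. By Lemma 3.2, some convex combination of $\lambda^0$ and $\lambda^1$ satisfies the bound. □

**Theorem 3.1.** *Let $x^*$ be a local minimizer of (1) at which a local error bound holds or, more generally, a feasible point satisfying BSOC. Let $U\subset\mathrm T\cup(-\mathrm T)$ be a subspace. Then:*

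1. *Some multiplier satisfies $\operatorname{ind}(q_\lambda;U)\le(\operatorname{def}(C_E;U)-1)_+$.*
2. *For each $\ell\in E$, some multiplier satisfies $\operatorname{ind}(q_\lambda;U)\le\operatorname{def}(C_{E\setminus\{\ell\}};U)$.*

*In particular, WSOC holds for some multiplier if one of these bounds is zero for $U=\tau$. Under GSCS, SSOC holds for some multiplier if one of them is zero for $U=V$.*

*Proof.* Let $J\subset E$, and let $\beta$ be the difference of two multipliers that coincide outside $J$. The function $\sum_{i\in J}\beta_if_i$ has zero gradient at $x^*$ and vanishes wherever $f_i=0$ for all $i\in J$. Taylor's formula along a tangent sequence gives $\sum_i\beta_i\,d'H_id=0$ for $d\in C_J$. So the two multipliers define the same form on $C_J$.

For $J=E$, apply part 1 of Lemma 3.3. For $J=E\setminus\{\ell\}$, apply part 3 with $\pi(\lambda)=\lambda_\ell$. □

Theorems 4.1 and 4.2 of [2] follow, because $\mathcal C^2$-KTCQ implies Abadie's condition, and then $C_{E\setminus\{\ell\}}\supset V$. (If $E=\emptyset$, use part 1.) Thus Abadie's condition for one deleted system is enough, and MFCQ can be weakened to an error bound.

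**Remark 3.1.** Lemma 3.3 also recovers [18] and [3, Theorem 3.7]. The link is a known linear-algebra step in the proof of the conjecture [14, 18], which we recall. Suppose that the rank of the active gradients grows by at most one near $x^*$. For $\beta\in\mathbb R^{\mathcal I\cup\mathcal A}$ with $\sum\beta_\ell g_\ell=0$, let $Q_\beta$ be the symmetric operator on $\tau$ induced by $\sum\beta_\ell H_\ell$. Since
$$t^{-1}\sum\beta_\ell\nabla f_\ell(x^*+td)\to\sum\beta_\ell H_\ell d,$$
the rank assumption makes $Q_\beta d$ and $Q_\gamma d$ linearly dependent for all such $\beta,\gamma$ and all $d\in\tau$.

Suppose that $Q_\beta$ has an eigenvector $e$ with nonzero eigenvalue. Choose $c$ so that $R=Q_\gamma-cQ_\beta$ annihilates $e$. Then $Rd=R(d+te)$ is orthogonal to $e$. For large $t$ it is also a multiple of $Q_\beta(d+te)$, which is not orthogonal to $e$. Hence $R=0$. So all the $Q_\gamma$ are multiples of one operator, and part 3 of Lemma 3.3 applies with $C=U=\tau$.

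We finish the section with an example outside the scope of those theorems. For $N\ge2$, consider the $2N$ constraints
$$\pm y_0y_i-z\le0,\qquad i=1,\dots,N,$$
and any $\mathcal C^2$ objective that has a local minimum at the origin with gradient $(0,\dots,0,1)$. MFCQ holds, $E$ contains all the constraints, and $\tau=V=\{z=0\}$. The rank jumps from $1$ to $N+1$. Every system with one constraint deleted has solution set $\{z=0,\ y_0y_i=0\text{ for all }i\ge1\}$, and so violates Abadie's condition. However, $C_E$ contains the hyperplane $\{y_0=z=0\}$ of $V$. Theorem 3.1 therefore gives SSOC for some multiplier.

## 4 MFCQ-type Conditions

We now drop all assumptions on ranks, tangent cones and complementarity. Let $s\ge0$, and let $f_0,\dots,f_{m+p}$ be of class $\mathcal C^2$ on $\mathbb R^n\times\mathbb R^s$. For $v\in\mathbb R^n$ and $\theta\in\mathbb R^s$, consider
$$
P(v,\theta):\qquad\min_x\ f_0(x,\theta)-v'x\quad\text{s.t.}\quad f_i(x,\theta)=0,\ i\in\mathcal I;\qquad f_j(x,\theta)\le0,\ j>m .
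$$
For $s=0$ this is problem (1) with a linear term added. The notation of Section 2 always refers to the problem and the point under discussion.

**Definition 4.1.** *A set is countably $d$-rectifiable if it is a countable union of Lipschitz images of bounded subsets of $\mathbb R^d$. For $d<0$ this means that the set is empty.*

For $d\ge0$, such a set has Hausdorff dimension at most $d$. Its image under a $\mathcal C^1$ map of the ambient space is countably $d$-rectifiable, and its product with $\mathbb R^r$ is countably $(d+r)$-rectifiable.

**Theorem 4.1.** *For each $k\ge1$ there is a countably $(n+s-k-1)$-rectifiable set $Z_k\subset\mathbb R^n\times\mathbb R^s$ with the following property. Let $(v,\theta)\notin Z_k$. Let $x^*$ be a local minimizer of $P(v,\theta)$ at which a local error bound holds or, more generally, a feasible point satisfying BSOC. Then some multiplier at $x^*$ satisfies*
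$$\operatorname{ind}(q_\lambda;\operatorname{span}\mathrm T)\le k-1 .$$
*In particular, outside the set $Z_1$, which has codimension at least two, SSOC holds for some multiplier at every such point.*

The proof uses two lemmas. The first supplies a cone to which Lemma 3.3 applies. For a set $\mathcal A$ of inequality indices and an integer $0\le\rho\le n$, put
$$
S_{\mathcal A,\rho}=\big\{(x,\theta)\ \big|\ f_\ell(x,\theta)=0\text{ for }\ell\in\mathcal I\cup\mathcal A,\ \ \operatorname{rank}\{\nabla_xf_\ell(x,\theta)\}_{\ell\in\mathcal I\cup\mathcal A}\le\rho\big\}.
$$
There are finitely many such sets, and they depend only on the constraints. They need not be manifolds.

**Lemma 4.1.** *Let $x^*$ be a KKT point of $P(v,\theta^*)$ with active set $\mathcal A$, and let $\rho$ be the rank of $\{g_\ell\}_{\ell\in\mathcal I\cup\mathcal A}$. Then the cone*
$$C=\{d\mid(d,0)\in\operatorname{Tan}(S_{\mathcal A,\rho},(x^*,\theta^*))\}$$
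*is contained in $\tau$, and all the forms $q_\lambda$, $\lambda\in\Lambda$, agree on $C$.*

*Proof.* Let $d\in C$. Take points $(x^\nu,\theta^\nu)=(x^*,\theta^*)+t_\nu(d,0)+o(t_\nu)$ in $S_{\mathcal A,\rho}$ with $t_\nu\downarrow0$. For $\ell\in\mathcal I\cup\mathcal A$ we have $0=f_\ell(x^\nu,\theta^\nu)=t_\nu g_\ell'd+o(t_\nu)$. Hence $d\in\tau$.

Let $\beta$ be the difference of two multipliers. Since $\sum\beta_\ell g_\ell=0$,
$$w^\nu:=t_\nu^{-1}\sum_\ell\beta_\ell\nabla_xf_\ell(x^\nu,\theta^\nu)\ \longrightarrow\ w:=\sum_\ell\beta_\ell H_\ell d .$$
Choose $\rho$ of the vectors $g_\ell$, $\ell\in\mathcal I\cup\mathcal A$, that form a basis of $\tau^\perp$. If $w\notin\tau^\perp$, then for large $\nu$ the corresponding gradients at $(x^\nu,\theta^\nu)$, together with $w^\nu$, are linearly independent. This contradicts the rank bound in the definition of $S_{\mathcal A,\rho}$. So $w\in\tau^\perp$, and $\sum_\ell\beta_\ell\,d'H_\ell d=d'w=0$. □

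The second lemma says that an arbitrary set has few points with a small tangent cone. It is a classical fact of geometric measure theory; compare [13, 3.3.5].

**Lemma 4.2.** *Let $S\subset\mathbb R^N$. Let $S^{[c]}$ be the set of $x\in S$ for which some subspace of dimension $c$ meets $\operatorname{Tan}(S,x)$ only at $0$. Then $S^{[c]}$ is countably $(N-c)$-rectifiable.*

*Proof.* We may assume $c\le N$. Let $x\in S^{[c]}$, let $W$ be such a subspace, and let $P_0:\mathbb R^N\to\mathbb R^{N-c}$ be linear with kernel $W$. There is an integer $i\ge1$ such that $\|P_0(y-x)\|\ge(2/i)\|y-x\|$ for all $y\in S$ with $\|y-x\|\le1/i$. Otherwise, normalized differences would accumulate at a unit vector of $W\cap\operatorname{Tan}(S,x)$.

Choose a rational matrix $P$ with $\|P-P_0\|\le1/i$. Then
$$\|y-x\|\le i\,\|P(y-x)\|\qquad\text{for all }y\in S\text{ with }\|y-x\|\le1/i.\tag{7}$$
There are countably many pairs $(P,i)$. For each pair, split the set of $x\in S$ satisfying (7) into countably many pieces of diameter at most $1/i$. On each piece, $P$ is injective and has a Lipschitz inverse. So each piece is a Lipschitz image of a bounded subset of $\mathbb R^{N-c}$. □

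*Proof.* (Theorem 4.1) Let $Z_k$ be the set of $(v,\theta)$ for which $P(v,\theta)$ has a feasible point that satisfies BSOC and has $\operatorname{ind}(q_\lambda;V)\ge k$ for every multiplier. By Lemma 2.1, it only remains to show that $Z_k$ is countably $(n+s-k-1)$-rectifiable.

Take $(v,\theta^*)\in Z_k$ and a corresponding point $x^*$. Let $\mathcal A$, $\rho$ and $C$ be as in Lemma 4.1. By part 2 of Lemma 3.3,
$$1\le k\le(\operatorname{def}(C;V)-1)_+ .$$
Hence there is a subspace $W\subset V$ of dimension $k+1$ with $W\cap C=\{0\}$.

Choose $B\subset E$ such that $\{g_\ell\}_{\ell\in B}$ is a basis of $V^\perp$, and put $r=\#B$. Since $C\subset V$ and $(W\oplus V^\perp)\cap V=W$, the subspace $(W\oplus V^\perp)\times\{0\}$ meets $\operatorname{Tan}(S_{\mathcal A,\rho},(x^*,\theta^*))$ only at $0$. Therefore
$$(x^*,\theta^*)\in S_{\mathcal A,\rho}^{[k+1+r]}.\tag{8}$$

Multipliers vanish outside $E$, so the KKT conditions give $v-\nabla_xf_0(x^*,\theta^*)\in V^\perp$. Thus $(v,\theta^*)=\Phi_B(x^*,\theta^*,\beta)$ for some $\beta\in\mathbb R^r$, where
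$$\Phi_B(x,\theta,\beta)=\Big(\nabla_xf_0(x,\theta)+\sum_{\ell\in B}\beta_\ell\nabla_xf_\ell(x,\theta),\ \theta\Big).$$
We have shown that
$$Z_k\subset\bigcup_{\mathcal A,\rho,B}\Phi_B\Big(S_{\mathcal A,\rho}^{[k+1+\#B]}\times\mathbb R^{\#B}\Big).$$
The union is finite, and each $\Phi_B$ is of class $\mathcal C^1$. By Lemma 4.2, each product on the right is countably $(n+s-k-1)$-rectifiable. The same is then true of $Z_k$. □

A set of codimension two is small enough to be avoided by a whole curve of problems.

**Corollary 4.1.** *Let $s\ge1$. For every $v$ outside a countably $(n-1)$-rectifiable set, and hence for almost every $v$, the following holds for all $\theta\in\mathbb R^s$. Each local minimizer of $P(v,\theta)$ at which a local error bound holds has a multiplier with $\operatorname{ind}(q_\lambda;V)\le s-1$. If $s=1$, this multiplier satisfies SSOC.*

*Proof.* Take $k=s$. The set $Z_s$ is countably $(n-1)$-rectifiable, and so is its projection to the space of $v$. □

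The same argument gives a statement in which the objective is arbitrary.

**Corollary 4.2.** *Fix the constraints of (1). There is a countably $(n-m-3)$-rectifiable set $Y$, depending only on them, with the following property. For every $\mathcal C^2$ objective, each local minimizer $x^*\notin Y$ that satisfies MFCQ satisfies SSOC for some multiplier.*

*Proof.* Take $s=0$ and $Y=\bigcup_{\mathcal A,\rho}S_{\mathcal A,\rho}^{[m+3]}$. By Lemma 4.2 this set has the stated size.

Let $x^*$ be a local minimizer satisfying MFCQ at which no multiplier satisfies SSOC. Then $\operatorname{ind}(q_\lambda;V)\ge1$ for all $\lambda\in\Lambda$, so (8) holds with $k=1$. By BSOC, $\Lambda$ is not a singleton. The equality gradients are linearly independent, so $\mathcal A^+\ne\emptyset$. Under MFCQ no active inequality gradient lies in the span of the equality gradients, and thus $r\ge m+1$. Now (8) gives $x^*\in Y$. □

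We close with three examples that mark the limits of these results.

**Example 4.1 (the bounds are attained).** This is a higher-dimensional version of the examples in [5, 6, 7]. Let $1\le k\le n-2$, and write $x=(y,z,w)\in\mathbb R^{k+1}\times\mathbb R\times\mathbb R^{n-k-2}$. Choose unit vectors $\omega_2,\dots,\omega_p\in\mathbb R^k$ such that every unit vector of $\mathbb R^k$ is within $1/20$ of one of them. Put $u_1=(1,0)$ and $u_j=(\frac12,\frac{\sqrt3}2\omega_j)$ for $j\ge2$. Consider
$$\min\ z+\tfrac12\|w\|^2-v'x\quad\text{s.t.}\quad(u_j'y)^2-\tfrac23\|y\|^2-z\le0,\quad j=1,\dots,p.\tag{9}$$
MFCQ holds at every feasible point.

We first check that $z\ge0$ on the feasible set. Up to sign, a unit vector $y$ has the form $(\cos\phi,\omega\sin\phi)$ with $\phi\in[0,\pi/2]$ and $\|\omega\|=1$. If $\phi\le\pi/6$, then $(u_1'y)^2\ge3/4$. Otherwise, for $\omega_j$ within $1/20$ of $\omega$,
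$$u_j'y\ge\cos(\phi-\pi/3)-\tfrac{\sqrt3}{40}\ge\tfrac{19\sqrt3}{40}>\sqrt{2/3}.$$
So $\max_j(u_j'y)^2\ge\frac23\|y\|^2$ for all $y$, which proves the claim.

Let $v=(0,v_z,v_w)$ with $v_z<1$. Then $x^*=(0,0,v_w)$ is a global minimizer, and $\tau=\mathrm T=V=\{d_z=0\}$. The multipliers are the $\lambda\ge0$ with $\sum_j\lambda_j=1-v_z$. The $y$-block of the Lagrangian Hessian is $2(1-v_z)(G-\frac23I)$, where $G$ is a convex combination of the matrices $u_ju_j'$. Since $G$ is positive semidefinite with trace one, at most one of its eigenvalues is $2/3$ or larger. Thus
$$\operatorname{ind}(q_\lambda;\tau)\ge k\qquad\text{for every multiplier.}$$

This has four consequences.

- These vectors $v$ fill a set of dimension $n-k-1$. Taking data independent of $\theta$, we see that Theorem 4.1 is sharp for every $s$, even if $\operatorname{span}\mathrm T$ is replaced by $\tau$.
- Add $\theta'y$ to the objective, with $s=k+1$. For every $v$ with $v_z<1$, the problem with $\theta=v_y$ has a minimizer at which all multipliers have index at least $s-1$. So Corollary 4.1 is sharp for $2\le s\le n-1$. With two parameters, even WSOC can fail for an open set of $v$.
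- For $k=1$, the points $x^*$ fill a subspace of dimension $n-3$. Adding $m$ variables fixed by linear equalities shows that Corollary 4.2 is sharp whenever $n\ge m+3$.
- The cone $C_E$ contains the $w$-space, so $\operatorname{def}(C_E;\tau)\le k+1$. The points with $y=tu_1$ and $z=-\frac5{12}t^2$ satisfy constraints $2,\dots,p$ with equality, for any $w$. Hence $\operatorname{def}(C_{E\setminus\{1\}};\tau)\le k$. Both bounds of Theorem 3.1 therefore equal $k$ and are attained.

**Example 4.2 (some multiplier, not every multiplier).** Minimize $(1-v_z)z$ over $(y,z)\in\mathbb R^2$ subject to $-z\le0$ and $-y^2-z\le0$. MFCQ holds. For all $v_z<1$, the origin is a minimizer and the multiplier $(0,1-v_z)$ violates WSOC. So the requirement that every multiplier satisfy WSOC can fail on a set of codimension one.

**Example 4.3 (Abadie's condition cannot replace the error bound).** Consider
$$\min\ (1-v_z)z-\tfrac12y^2\quad\text{s.t.}\quad-z\le0,\qquad(y^2-z)(y^2+z^2)\le0 .$$
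The feasible set is $\{z\ge y^2\}$. Abadie's condition holds at the origin, and the active gradients are linearly independent at every other feasible point. For $v_z<1/2$ the origin is a minimizer. The second constraint has zero gradient and zero Hessian there, so every multiplier gives $q_\lambda(d)=-d_y^2$ on $\tau=\{d_z=0\}$. Thus WSOC fails for all multipliers on a set of perturbations of codimension one.

## 5 Conclusions

For $\mathcal C^2$ problems, at local minimizers with a local error bound, the hypotheses that the literature adds to obtain a single multiplier are needed only on a set of linear perturbations of codimension at least two. Each further unavoidable negative eigenvalue raises this bound by one. Quadratic problems satisfying MFCQ attain the bounds for up to $n-2$ negative eigenvalues.

The pointwise estimate of Theorem 3.1 covers systems with at most one constraint deleted. We do not know whether deleting $j\ge2$ constraints gives an index of at most the defect plus $j-1$. The theorem of Chen and Yuan [11] on three quadratic forms is consistent with such a bound when $j=2$ and the defect is zero.

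## References

[1] A. A. Agrachev. Topology of quadratic maps and Hessians of smooth maps. *Journal of Soviet Mathematics*, 49:990–1013, 1990.

[2] R. Andreani, R. Behling, G. Haeser, and P. J. S. Silva. On second-order optimality conditions in nonlinear optimization. Preprint, February 20, 2015.

[3] R. Andreani, G. Haeser, M. da Rosa, and T. P. Silveira. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373, 2026.

[4] R. Andreani, J. M. Martínez, and M. L. Schuverdt. On second-order optimality conditions for nonlinear programming. *Optimization*, 56:529–542, 2007.

[5] M. Anitescu. Degenerate nonlinear programming with a quadratic growth condition. *SIAM Journal on Optimization*, 10:1116–1135, 2000.

[6] A. V. Arutyunov. Perturbations of extremal problems with constraints and necessary optimality conditions. *Journal of Soviet Mathematics*, 54:1342–1400, 1991.

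[7] A. Baccari. On the classical necessary second-order optimality conditions. *Journal of Optimization Theory and Applications*, 123:213–221, 2004.

[8] A. Baccari and A. Trad. On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints. *SIAM Journal on Optimization*, 15:394–408, 2005.

[9] R. Behling, G. Haeser, A. Ramos, and D. S. Viana. On a conjecture in second-order optimality conditions. arXiv:1706.07833, 2017.

[10] A. Ben-Tal. Second-order and related extremality conditions in nonlinear programming. *Journal of Optimization Theory and Applications*, 31:143–165, 1980.

[11] X. Chen and Y. Yuan. A note on quadratic forms. *Mathematical Programming*, 86:187–197, 1999.

[12] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semi-algebraic optimization. arXiv:1504.07694, 2015.

[13] H. Federer. *Geometric Measure Theory*. Springer, 1969.

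[14] G. Haeser and A. Ramos. On constraint qualifications for second-order optimality conditions depending on a single Lagrange multiplier. *Operations Research Letters*, 49:883–889, 2021.

[15] M. R. Hestenes and E. J. McShane. A theorem on quadratic forms and its application in the calculus of variations. *Transactions of the American Mathematical Society*, 47:501–512, 1940.

[16] H. Th. Jongen, P. Jonker, and F. Twilt. Critical sets in parametric optimization. *Mathematical Programming*, 34:333–353, 1986.

[17] M. Karow. A max-min-principle for pairs of Hermitian matrices. Abstract, TU Berlin. https://www3.math.tu-berlin.de/numerik/trunk/abstracts8/karow.pdf

[18] W. F. Mascarenhas. A simple canonical form for nonlinear programming problems and its use. *Journal of Optimization Theory and Applications*, 181:456–469, 2019.

[19] A. Mohammadi, B. S. Mordukhovich, and M. E. Sarabi. Parabolic regularity in geometric variational analysis. *Transactions of the American Mathematical Society*, 374:1711–1763, 2021.

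[20] S. M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM Journal on Numerical Analysis*, 13:497–513, 1976.

[21] M. Song and Y. Xia. Polyak's convexity theorem, Yuan's lemma and S-lemma: extensions and applications. arXiv:2108.08517, 2021.

[22] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4:425–430, 1979.

[23] Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming*, 47:53–63, 1990.
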